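\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf $k$-Capture Among Obstacles,\\ or How Many Hyenas It Takes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $k$-capture game of Bopardikar and Suri, an evader and a team of pursuers take turns making moves of length at most one. The pursuers win if $k$ of them reach the evader together, and any smaller group that reaches it is destroyed. How many pursuers are needed when there are obstacles? We prove that $2k+1$ pursuers suffice in every bounded polygonal environment, with any number of obstacles, and we construct one environment that requires $2k+1$ for every $k$. If all obstacles have diameter greater than two, the number needed is $k$, $2k$ or $2k+1$, and it is $k$ exactly when there are no obstacles. In a bounded domain of $\R^m$ with smooth boundary, we show that $2k+c+m-2$ pursuers suffice whenever $c$ pursuers achieve ordinary capture in bounded time. At least $2k$ are needed if the domain is not contractible and the step is small enough relative to the domain.
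\end{abstract}

\section{Introduction}

We study a pursuit game in which the evader is stronger than any small group of its pursuers. A pack of hyenas hunts a lion of the same speed in a bounded environment with obstacles. The hunt succeeds only if $k$ hyenas arrive at the lion in the same move. A smaller group that arrives is destroyed, and before the capture no two hyenas may stand at the same point. We ask how large the pack must be.

For $k=1$ this is the discrete time version of Rado's Lion-and-Man problem~\cite{Li}. One pursuer wins in a convex domain or a simple polygon~\cite{Sg,IKK}. Bhadauria, Klein, Isler and Suri~\cite{BKIS} proved that three pursuers are always sufficient and sometimes necessary in a polygon with obstacles, in analogy with the theorem of Aigner and Fromme~\cite{AF} on planar graphs. Beveridge and Cai~\cite{BC} extended the upper bound to piecewise analytic boundaries.

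The $k$-capture game was introduced by Bopardikar and Suri~\cite{BS}. They characterized the winning positions in $\R^m$ by means of the $k$-Hull, extending the convex hull criterion of~\cite{KR}, and showed that $k$ pursuers suffice in a compact convex set. Environments with obstacles were left as an open direction. Related work treats simultaneous capture in continuous time without obstacles~\cite{Bl}, and robbers who can attack cops on graphs~\cite{Bo}. With obstacles, the only bound we know of is the obvious one, in which three groups of $k$ imitate three single pursuers. It uses $3k$ pursuers and requires them to share positions. On a planar network of curves, $3k$ can really be necessary (Remark~\ref{rem:graph}).

We make four contributions. First, we show that $2k+1$ pursuers suffice in every polygonal environment, without ever sharing a position (Theorem~\ref{thm:upper}). Second, we show that this bound is exact for every $k$ (Theorem~\ref{thm:lower}). The three-pursuer theorem is the case $k=1$ of these two results. Third, when all obstacles have diameter more than twice the step, we show that the only possible answers are $k$, $2k$ and $2k+1$, and that all three occur (Theorem~\ref{thm:few}). Fourth, for bounded domains with smooth boundary in any dimension, we prove an upper bound of $2k$ plus a constant independent of $k$. The coefficient $2$ is exact for every non-contractible domain once the step is small (Theorem~\ref{thm:smooth}).

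The main idea is to separate catching the evader from outnumbering it. We construct pairs of \emph{escorts} that travel very close to the evader, so that one member of each pair can strike after almost any move. A pair cannot cover all directions, but it can aim the uncovered direction at a wall, where the evader gains nothing by using it. Thus $k-1$ pairs supply the numbers, while three further pursuers do the catching. To get the escorts into place, we begin with imaginary ones and let real pursuers catch them one at a time.

Several tools are borrowed. Guarding shortest paths and the use of the dodecahedron come from~\cite{AF,BKIS}, and the final approach is Sgall's~\cite{Sg}. The interval of guarding positions, and the choice of an extreme path among equally short ones, follow the wide shadows and bypaths of~\cite{GM}. Chasing an imaginary evader is a familiar device in Cops and Robbers.

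The rest of the paper has four sections. Section~\ref{sec:problem} defines the game and proves the lower bounds. Section~\ref{sec:suff} gives the strategy for $2k+1$ pursuers. Section~\ref{sec:other} treats large obstacles and higher dimensions, and Section~\ref{sec:end} concludes.

\section{Problem Formulation and Lower Bounds for $k$-Capture}\label{sec:problem}

The game is played with full information in a compact connected environment $X$ with shortest path metric $d$. In each round the evader moves from $e$ to a point $e'$ with $d(e,e')\le1$, and then every pursuer moves a distance of at most one. We regard each evader move as following a shortest path. If at least $k$ pursuers end the round at $e'$, the evader is \emph{$k$-captured}. If fewer do, they are destroyed. Except at the capture, pursuers must end each round at distinct points. As in~\cite{BS}, a pursuer on which the evader lands may step away unharmed.

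Let $c_k(X)$ be the least number of pursuers that can force $k$-capture within a bounded number of rounds from every initial configuration. Our lower bounds hold in a stronger form. For any placement of the pursuers, the evader has a starting point from which it survives forever, even if pursuers may share positions.

A \emph{polygonal environment} $P$ is a compact connected planar region bounded by finitely many disjoint simple polygons. Its holes are the \emph{obstacles}. We write $N$ for its number of vertices, and $D$ for the larger of $1$ and its diameter in the metric $d$.

A \emph{flat disc} is a compact simply connected surface with locally Euclidean interior and polygonal boundary. Flat discs are CAT(0) spaces~\cite{BH}. In particular, their balls are convex, and a locally shortest path is the unique shortest path between its ends and depends continuously on them. The same holds in the universal cover of $P$, which gives the following fact.
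\begin{itemize}
\item[(F)] If all non-contractible loops in $P$ are longer than $2r$, then every locally shortest path of length at most $r$ is the unique shortest path between its ends.
\end{itemize}

\subsection{Threats}

A pursuer at $p$ \emph{threatens} a point $\xi$ if $d(p,\xi)\le d(e,\xi)$ at the start of a round.

\begin{lemma}\label{lem:threat}
(a) While the evader takes unit steps along a shortest path to $\xi$, a pursuer that does not threaten $\xi$ can neither come to threaten it nor reach the evader.

(b) If $e$ lies on the unique shortest path from $\xi$ to $\xi'$, then no pursuer threatens both points.
\end{lemma}
\begin{proof}
In (a), the positive quantity $d(p,\xi)-d(e,\xi)$ cannot decrease over a round. In (b), a pursuer threatening both points would lie on that path at the same distance from $\xi$ as $e$. But no pursuer is at $e$ when a round starts.
\end{proof}

\begin{proposition}\label{prop:2k}
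Suppose that $X$ contains a closed curve each of whose arcs of length $2$ is the unique shortest path between its ends. Then $c_k(X)\ge2k$. This applies to every polygonal environment that has an obstacle and whose obstacles all have diameter greater than $2$.
\end{proposition}
\begin{proof}
The evader stays on the curve. Against fewer than $2k$ pursuers, Lemma~\ref{lem:threat} shows that one of the two points a unit step away along the curve is threatened by fewer than $k$. The evader moves there. In the polygonal case, every non-contractible loop is longer than $4$, so a shortest such loop has the required property by (F).
\end{proof}

\subsection{The Necessity of $2k+1$ Pursuers}

\begin{theorem}\label{thm:lower}
There is a polygonal environment $P$ with $c_k(P)\ge2k+1$ for every $k\ge1$.
\end{theorem}
\begin{proof}
Let $G$ be the dodecahedral graph, which is planar and cubic and has girth five. Draw its edges as zigzags of a common length $L\ge1000$, made of segments of length at most $L/1000$, with a bend between every two consecutive segments. Obtain $P$ by thickening the segments into narrow strips, mitred at the bends. If the strips are narrow enough, then:
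\begin{itemize}
\item distances in $P$ differ from the corresponding distances in $G$ by at most $L/1000$, and non-contractible loops are longer than $4.8L$;
\item a shortest path that goes through a bend, from the middle of one strip to the middle of the next, passes through the inner corner of that bend.
\end{itemize}
The second property holds because the two middle cross-sections cannot see each other, and the inner corner is the only reflex vertex between them.

A non-backtracking walk in $G$ determines a \emph{route} in $P$, which joins the successive inner corners along the walk by shortest paths. Routes are locally shortest by the second property. By (F), every part of a route of length at most $2.4L$ is a unique shortest path. All routes through an edge agree between its first and last corners. Call this common part the \emph{spine} of the edge.

The \emph{marker} of a directed edge is the point of its spine at distance $L/10$ from its tail. A directed edge $f$ has two successors $f_1,f_2$, and we write $f_3$ for its reverse. The \emph{targets} of $f$ are the markers of $f_1$ and $f_2$. A \emph{checkpoint} of $f$ is a point of its spine at most one unit before the last corner.

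Against $2k$ pursuers, the evader repeatedly restores the following condition: it stands at a checkpoint of some $f$, and the set $S_0$ of pursuers threatening a target of $f$ has size at most $k-1$. To start, consider unoccupied checkpoints of three edges with distinct heads. The three sets $S_0$ lie within $L/4$ of the respective heads. They are therefore disjoint, and one has fewer than $k$ members.

Suppose that the condition holds, and let $v$ be the head of $f$. For $i=1,2,3$, let $S_i$ be the set of pursuers threatening a target of $f_i$. All these targets are within $1.12L$ of $e$. The route from a target of $f_3$ to a target of $f_1$ or $f_2$ passes through $e$, so Lemma~\ref{lem:threat}(b) gives
\[ S_3\cap(S_1\cup S_2)=\emptyset . \]

We claim that $S_1\cap S_2\subseteq S_0$. Let $p$ threaten a target $\xi_1$ of $f_1$ and a target $\xi_2$ of $f_2$. In $G$, the closed walk through $p,\xi_1,v,\xi_2$ along shortest paths is shorter than $5L$, so it lies in a tree. The two targets lie in different branches at $v$, at distance $1.1L$ from $v$ up to the errors above. Hence $d(p,v)<L/20$. A shortest path from $p$ to $\xi_1$ therefore runs along the spine of $f_1$ through its marker. So does the shortest path from $e$ to $\xi_1$. Subtracting the distance from that marker to $\xi_1$ shows that $p$ threatens the marker, which proves the claim.

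If $S_1,S_2,S_3$ all had at least $k$ members, the number of pursuers would be at least
\[ |S_1|+|S_2|-|S_0|+|S_3|\ge2k+1 . \]
So $|S_i|\le k-1$ for some $i$. The evader takes unit steps along the route to a checkpoint of $f_i$. This run is an initial part of the shortest paths to both targets of $f_i$. By Lemma~\ref{lem:threat}(a), the evader survives it and restores the condition.
\end{proof}

\begin{remark}[Corridors of Width Zero]\label{rem:graph}
On the network $G$ itself, with $L$ an integer, at least $3k$ pursuers are needed. When the evader is at a vertex, each pursuer threatens at most one of the three neighbors, and the evader runs to the least threatened one. The strategy of the next section must therefore use the width of the corridors, however small it is.
\end{remark}

\section{Proof of Sufficiency}\label{sec:suff}

We first decompose $P$ into triangles, each with one side on $\partial P$. These triangles define a narrow class of evader moves, called dashes. We then show that three pursuers can force an opportunity to strike after a move that is not a dash, and that a pair of escorts can strike after every such move.

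\subsection{Geometric Preliminaries and a Decomposition}

We divide $P$ recursively by polygonal paths called \emph{cuts}. Cuts end and bend only at \emph{vertices}, by which we mean the vertices of $P$ and finitely many points that we add on its edges.

A \emph{territory} $U$ is a component of what remains of $P$ after some cuts are removed. Let $Q$ be the completion of $U$ in its own shortest path metric. Thus $Q$ is the closure of $U$, with a separate copy of a boundary point for each sector from which $U$ reaches it. The points of $Q\setminus U$ are \emph{doors}, and the other boundary points are \emph{wall} points. Each open edge between consecutive vertices of $\partial Q$ is entirely door or entirely wall. Let $C$ be the outer boundary of $Q$, and let $\widehat Q$ be the flat disc obtained by filling its holes.

Every cut will be a shortest path in the completion of the territory that it divides. It is \emph{strict} for a later territory $U$ if no shortest path of that completion with the same ends meets $U$.

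\begin{definition}[Admissible Territory]
A territory is admissible if all its doors lie on $C$, and $C$ is partitioned at two distinct vertices $x,y$ into arcs $A_1,A_2$ with the following properties.
\begin{enumerate}
\item If $A_i$ has doors, it is assigned an earlier cut $\Pi_i$ that contains them. Between any two of its doors, $A_i$ follows $\Pi_i$ except for \emph{detours}. A detour is a wall arc that replaces a subpath of $\Pi_i$, possibly a single point. Together with that subpath it bounds a flat disc on the side away from $U$.
\item At most one of the assigned cuts fails to be strict for $U$.
\end{enumerate}
It is a \emph{funnel} if $C$ consists of one wall edge, the \emph{base}, and two shortest paths of doors that join an \emph{apex} to the ends of the base, with the interior of one path in each arc.
\end{definition}

\begin{lemma}\label{lem:progress}
The partition of an admissible territory can be chosen so that either some shortest path from $x$ to $y$ in $Q$ meets $U$, or the territory is a funnel.
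\end{lemma}
\begin{proof}
Suppose that no shortest path from $x$ to $y$ meets $U$. Such a path consists of doors, so it is the closure of one arc, say $A_1$. We may include $x$ and $y$ in $A_1$.

Suppose that both end edges of $A_2$ are doors. Then $A_2$ is a subpath $\Pi_2[x,y]$ with detours. Glue the discs bounded by these detours to $\widehat Q$. The result is a flat disc bounded by $A_1$ and $\Pi_2[x,y]$. In this disc $A_1$ is locally shortest, so it is strictly shorter than $\Pi_2[x,y]$. This is impossible, since $\Pi_2$ was a shortest path in a territory containing $U$.

So an end edge of $A_2$, say $yy'$, is a wall. We have $y'\ne x$, because two locally shortest paths cannot bound $\widehat Q$. Transfer this open edge to $A_1$, which gives an admissible partition at $x,y'$. If no shortest path from $x$ to $y'$ meets $U$, then the closure of the remaining arc $A_2$ is a shortest path of doors, and the territory is a funnel.
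\end{proof}

\begin{lemma}[Decomposition]\label{lem:tree}
There is a finite tree of admissible territories, with root $P$ and depth $O(N)$, that has the following properties.
\begin{itemize}
\item The children of a territory $U$ are the components of $U\setminus\Pi$, where the cut $\Pi$ is a shortest path in $Q$ of length $O(ND)$. Each child is assigned $\Pi$ and at most one of the cuts assigned to $U$.
\item Every leaf is a funnel without holes whose closure is a triangle.
\end{itemize}
\end{lemma}
\begin{proof}
The root has no doors, so it is admissible. Given an admissible territory, apply Lemma~\ref{lem:progress} unless it is already a funnel, and choose $\Pi$ as follows.

(i) \emph{Not a funnel.} Number the arcs so that $\Pi_2$ is strict or absent. Among the shortest paths from $x$ to $y$ that meet $U$, take one that cuts off the least area of $\widehat Q$ on the side of $A_1$.

(ii) \emph{A funnel with holes.} Move a point $z$ along the base until the shortest path in $\widehat Q$ from the apex to $z$ first touches a hole. These paths sweep $\widehat Q$ continuously, so this happens at an interior point of the base. Take this path, which lies in $Q$.

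(iii) \emph{A funnel without holes that has a reflex corner.} Follow a side from the apex to such a corner and continue straight until reaching $C$, at a point $z$. Shortest paths from the apex are unique, so $z$ is interior to the base. Take this path.

In (ii) and (iii) we make $z$ a vertex and partition $C$ at the apex and $z$. Any other funnel is a triangle and becomes a leaf.

We check that the children are admissible. A component of $\widehat Q\setminus\Pi$ is bounded by a subpath $\Pi[u,v]$ and an open subarc of one $A_i$, between consecutive contacts $u,v$ of that arc with $\Pi$. The holes of $Q$ are disjoint from each other and from $C$. So one child in this component is bounded by the subarc and by $\Pi[u,v]$, with detours around holes that touch $\Pi$. These are its two arcs. Every other child in the component is a pocket between a wall arc of one hole and a subpath of $\Pi$, again with detours. For a pocket, take one open edge of that wall arc as one arc, and assign $\Pi$ to the rest. This proves property~1.

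For property~2, the cuts in (ii) and (iii) are unique shortest paths, so they are strict. In (i), a child on the side of $A_2$ inherits only a strict cut. For a child on the side of $A_1$, the new cut is strict. Indeed, if a point of that child lay on another shortest path from $x$ to $y$, we could splice the part of that path through the point into $\Pi$. This would give a shortest path that meets $U$ and cuts off less area.

Finally, follow one branch of the tree. Each step (ii) reduces the number of holes, so there are $O(N)$ such steps. Each step (i) adds an edge to the plane graph formed by the cuts, which has $O(N)$ vertices. A step (iii) produces only funnels without holes that have fewer reflex corners. Thus the depth is $O(N)$, and each cut has $O(N)$ edges of length at most $D$.
\end{proof}

Call the closures of the leaves the \emph{final triangles}. They cover $P$, and their bases lie on $\partial P$. The \emph{axis} of a final triangle is the direction that bisects its apex angle and points toward its base. Fix $\theta>0$ such that all apex angles lie in $[4\theta,\pi-4\theta]$.

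\begin{definition}[Dash]
A dash is a straight move of length greater than $1/2$ inside a final triangle, in a direction within $\theta$ of its axis.
\end{definition}

Except possibly for its starting point, a dash lies in a leaf. Territories are relatively open in $P$ and are nested or disjoint. Consequently, \emph{a dash that starts in a territory $U$ stays in $U$ and does not end on the cut of $U$.}

\subsection{The Chase}

We use Sgall's move~\cite{Sg} in the CAT(0) form of~\cite[Lemma 2.2]{BC}. Here $[a,e]$ denotes the shortest path from $a$ to $e$.

\begin{lemma}[Sgall Move]\label{lem:sgall}
In a flat disc, let $p$ be an interior point of $[a,e]$, and let $d(e,e')\le1$ with $e'\ne a$. The points of $[a,e']$ within distance one of $p$ form a subpath of positive length. If this subpath does not contain $e'$, its last point $p'$ satisfies $d(a,p')^2\ge d(a,p)^2+1$.
\end{lemma}

The subpath has positive length because the point that divides $[a,e']$ in the same ratio as $p$ divides $[a,e]$ is at distance less than one from $p$.

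Call a pursuer \emph{flexible} in a round if its strategy allows infinitely many destinations. A flexible pursuer can avoid all the other players.

\begin{proposition}[Chase]\label{prop:chase}
There is $T_1=O(N^2D+D^2)$ such that three pursuers can force the following within $T_1$ rounds: the evader makes a move that is not a dash, after which one of them can reach it. In each earlier round none of them lands on the evader, and at least two are flexible. All three are flexible if $e'$ is not on a segment joining two vertices.
\end{proposition}
\begin{proof}
Let $\Pi$ be a shortest path from $x$ to $y$ in $Q$, parametrized by arc length, and let $|\Pi|$ be its length. Put
\[ s^-(e)=\max\{0,|\Pi|-d_Q(e,y)\},\qquad s^+(e)=\min\{|\Pi|,d_Q(e,x)\}. \]
Both functions are $1$-Lipschitz. We have $s^-\le s^+$, with equality exactly when $e$ is on a shortest path from $x$ to $y$. The \emph{shadow} $I(e)$ is the open interval $(s^-,s^+)$, or the single common value in the case of equality. A \emph{guard} of $\Pi$ stands at $\Pi(s)$ for some $s\in I(e)$. The triangle inequality gives
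\begin{equation}\label{eq:guard}
|s-t|\le d_Q(e,\Pi(t))\quad\text{for all } t .
\end{equation}

After an evader move in $Q$, the guard can move to $I(e')$, and it is flexible unless $I(e')$ is a point. If either shadow is a point, this follows directly from the Lipschitz property. Otherwise $s^-(e')<s+1$ and $s^+(e')>s-1$, which leaves an interval of choices.

A free pursuer can become a guard in $O(D+|\Pi|)$ rounds. It walks to within $1/2$ of $x$, steps onto $\Pi$ near $x$, and advances along $\Pi$ by at least $1/2$ per round until the shadow is within reach. It is flexible on the way. The shadow cannot slip past: if $s\le s^-(e)$ and $I(e')$ misses $[s-1,s+1]$, then $s^-(e')\ge s+1$.

The pursuers descend the tree of Lemma~\ref{lem:tree}. When the evader is in $U$, each cut assigned to $U$ has a guard. A move that leaves $U$ passes through a door, so by~\eqref{eq:guard} a guard can reach $e'$. Such a move is not a dash, and the chase ends.

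Meanwhile, a free pursuer approaches the shadow on the cut $\Pi$ of $U$. Consider the round in which it can first reach the shadow. If $e'\in\Pi$, it can reach the evader, the move was not a dash, and the chase ends. Otherwise $e'$ is in a child of $U$. The pursuer becomes a guard, and any guard not needed for that child is released in the same round. The guards stand outside the evader's territory. By strictness, at most one of them is not flexible, and then $e'$ lies on a shortest path between two vertices.

Once the evader is in a leaf with apex $a$, a free pursuer walks to within $1/2$ of $a$ and steps onto the open segment from $a$ to the evader. From then on it stays on this open segment. If it cannot reach $e'$, it uses Lemma~\ref{lem:sgall}, stopping slightly short of $p'$ if necessary. If it can reach $e'$ after a dash, it stops just short of $e'$. A dash makes an acute angle with $e-a$, so in this case $|e'-a|^2>|e-a|^2+1/4$. In both cases the pursuer is flexible and increases $|p-a|^2$ by at least $1/4$. This can happen at most $4D^2$ times, so the chase ends within the stated time.
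\end{proof}

\subsection{The Escorts}

Fix $\delta>0$ such that $(8D+4)\delta\le\theta$ and $\alpha/4\le\pi/2-\delta$ for every interior angle $\alpha$ of $P$. Put $\gamma=(\sin\delta)/4$.

A \emph{chart} is a pair $(z,R)$ with $R\le1/10$ such that the ball of radius $2R$ about $z$ in $(P,d)$ is a Euclidean disc or a circular sector centered at $z$. Its \emph{rim} consists of the points $x_\omega$ at distance $R$ from $z$. The polar angle $\omega$ ranges over the circle for a disc, and over the interval $[0,\alpha]$ for a sector. Differences of angles are measured within this range. It is a chart \emph{for $e$} if $d(e,z)\le\eta R$, where $\eta$ is given by the next lemma.

\begin{lemma}\label{lem:variation}
There is $\eta\in(0,1/2)$, depending only on $\delta$, with the following property. In a chart for $e$, let $p(\omega,s)$ be the point of $[e,x_\omega]$ at distance $s\le\eta R$ from $e$. If $|\omega-\omega'|\le\pi/2-\delta$, then
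\[ d(p(\omega,s),x_{\omega'})\le d(e,x_{\omega'})-2\gamma s . \]
\end{lemma}
\begin{proof}
On the ball of radius $R$, the metric $d$ is that of the plane or of an infinite sector, and both are CAT(0). The distances $r_1=d(e,x_\omega)$ and $r_2=d(e,x_{\omega'})$ are within $\eta R$ of $R$. The distance $r_3=d(x_\omega,x_{\omega'})$ satisfies $r_3^2\le2R^2(1-\sin\delta)$. Comparison with a Euclidean triangle gives
\[ d(p(\omega,s),x_{\omega'})^2\le r_2^2-s\,\frac{r_1^2+r_2^2-r_3^2}{r_1}+s^2 . \]
Hence $d(p(\omega,s),x_{\omega'})\le r_2-s(\sin\delta-O(\eta))$, with an absolute implied constant.
\end{proof}

\begin{definition}[Station]
The station with direction $\omega$ and size $s\in(0,\eta R]$ is the open ball of radius $\gamma s$ about $p(\omega,s)$. It \emph{faces} the directions $\omega'$ with $|\omega-\omega'|\le\pi/2-\delta$.
\end{definition}

A point of this station is different from $e$ and within $2s$ of it. It is closer than $e$, by at least $\gamma s$, to every rim point that the station faces.

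Call an evader move \emph{short} if its length is at most $1/2$, and \emph{long} otherwise. A long move has an \emph{exit direction}, given by its first point on the rim of the chart for $e$. In any chart for $e'$ it has an \emph{entry direction}, given by its last point on that rim.

\begin{lemma}\label{lem:station}
Suppose that an escort is in a station of size $s$ when the evader moves.

(a) If the move is short or the station faces the exit direction, the escort can reach $e'$, and also every point of any sufficiently small station for $e'$.

(b) If the move is long, the escort can reach every point of any station for $e'$ that has size $2s/\gamma$ and faces the entry direction.
\end{lemma}
\begin{proof}
In (a), the escort is within $1-\gamma s$ of $e'$. In (b), let $x$ be the entry point. The distance to be traveled is at most $2s+d(e,x)+d(x,e')-\gamma(2s/\gamma)\le1$.
\end{proof}

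\begin{proposition}[Escort Pair]\label{prop:escort}
For every $T$ and every initial evader position, two escorts can be placed and then moved legally for $T$ rounds so that, after each evader move that is not a dash, one of them can reach the evader. In each round, each escort may choose its destination from a nonempty open set that does not contain the evader.
\end{proposition}
\begin{proof}
Put $\kappa=(\sin\theta)/2$. By compactness, there are finitely many charts centered on $\partial P$ such that every point in some neighborhood of $\partial P$ has one of them as a chart. Choose $\rho\le\eta\kappa/8$ smaller than their radii, and so small that this neighborhood contains all points within $2\rho$ of $\partial P$. Call these points \emph{near} and all others \emph{far}.

All charts used below have radius at least $\rho$, and sizes grow by a factor of at most $2/\gamma$ per round. We start with sizes $\eta\rho(\gamma/2)^T$, so all sizes remain permissible.

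The two escorts occupy stations in a common chart for the evader. When the evader is near, their stations together face every direction. When it is far, the chart is the disc $(e,\rho)$, and the stations have directions $w\pm(\pi/2+\delta)$ for some \emph{gap direction} $w$. They then face every direction at an angle of at least $2\delta$ from $w$. Call a move \emph{covered} if it is short or if one of the stations faces its exit direction. After a covered move, an escort can reach $e'$. We show how to maintain this arrangement so that every uncovered move is a dash.

\emph{After a covered move, and at the start.} If $e'$ is near, use one of the chosen boundary charts, with directions $\alpha/4$ and $3\alpha/4$. These face all of $[0,\alpha]$. If $e'$ is far, choose a final triangle $\Delta$ containing it, with axis $w_0$. Choose $w\in\{w_0-2\delta,w_0+2\delta\}$ at an angle of at least $2\delta$ from the entry direction, if there is one.

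After a short move, both escorts use Lemma~\ref{lem:station}(a). After a long move, one escort can use part (a), and one of the new stations faces the entry direction. Its partner takes that station by part (b), and it takes the remaining one.

\emph{Uncovered moves are dashes.} An uncovered move starts at a far point. If it is a dash in direction $v$ that ends at a far point, we keep $\Delta$ and set $w=v$. Both new stations face the entry direction $v+\pi$, so both escorts can use part (b).

With this rule, the $j$-th move in a run of uncovered moves starts in $\Delta$ in a direction within $2\delta(j+1)$ of $w_0$. For $j\le4D+1$ this angle is at most $\theta$. The move then enters the interior of $\Delta$. Being a shortest path, it continues straight and ends no later than the open base, where it cannot bend. So it is a dash. Each dash advances more than $1/4$ in the direction $w_0$, and $\Delta$ has diameter at most $D$. By induction, the run has at most $4D$ moves, and all of them are dashes.

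\emph{After an uncovered move that ends near.} The dash makes an angle of at least $\theta$ with each of the three lines bounding $\Delta$. In particular, $e'$ is at distance at least $\kappa$ from the two lines through the apex. So its nearest point $z\in\partial P$ lies on the base, and $(z,\kappa/4)$ is a half-disc chart for $e'$. Use the directions $\pi/2-\delta$ and $\pi/2+\delta$, which face $[0,\pi-2\delta]$ and $[2\delta,\pi]$. The entry direction $\omega$ satisfies
\[ \sin\omega\ge(1-\eta)\sin\theta\ge\sin2\delta . \]
Both stations face it, so both escorts can again use part (b).
\end{proof}

\subsection{A Strategy for $k$-Capture}

Proposition~\ref{prop:escort} assumes that the escorts start beside the evader, where real pursuers need not be. The pursuers therefore simulate the escorts as \emph{phantoms}. A phantom moves at most one unit per round, so it can be chased like an evader.

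\begin{algorithm}[ht]
\DontPrintSemicolon
Start $k-1$ pairs of phantom escorts, with horizon $T=(2k-1)T_1$.\;
\For{$j=1,\dots,2k-2$}{
Three unrecruited pursuers chase phantom $j$.\;
The one that reaches it is \emph{recruited}, and makes that phantom's moves from then on.\;}
The three remaining pursuers chase the evader.\;
When this chase ends, one chaser and one escort of each pair move onto the evader.\;
\caption{\bf $k$-Capture with $2k+1$ pursuers}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In every polygonal environment, and for every $k\ge1$, a team of $2k+1$ pursuers can $k$-capture the evader from any initial configuration in $O(k(N^2D+D^2))$ rounds. No pursuer is destroyed, and no two share a position before the capture.
\end{theorem}
\begin{proof}
The pursuers follow Algorithm~\ref{alg}. In each round of the recruiting phase, first choose the destinations of all escorts, real or phantom. By Proposition~\ref{prop:escort}, these can be distinct, different from $e'$, and off the finitely many segments that join two vertices. By Proposition~\ref{prop:chase}, all three chasers are then flexible, as are the idle pursuers. So all collisions are avoided, and each phantom is reached within $T_1$ rounds.

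In the last chase, choose the destinations of the three chasers first. At most one is not flexible, so they can be distinct, and none is at $e'$. The escorts then avoid the chasers and each other. Within $T_1$ rounds the evader makes a move that is not a dash and that leaves it within reach of a chaser. By Proposition~\ref{prop:escort}, one member of each of the $k-1$ pairs can reach it as well. These $k$ pursuers capture it.
\end{proof}

\section{Large Obstacles and Higher Dimensions}\label{sec:other}

\subsection{The Three Possible Values}

\begin{theorem}\label{thm:few}
Let $P$ be a polygonal environment whose obstacles all have diameter greater than $2$. Then $c_k(P)=k$ if there is no obstacle, $c_k(P)=2k$ if there is exactly one, and $c_k(P)\in\{2k,2k+1\}$ otherwise.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:2k} and Theorem~\ref{thm:upper}, only the first two upper bounds remain.

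In a flat disc we adapt the strategy of~\cite{BS} for convex sets. The $k$ pursuers gather within $1/2$ of a point $a$, and then keep to distinct interior points of $[a,e]$. They capture as soon as all of them can reach $e'$, as they can if $e'=a$. In any other round, those that cannot reach $e'$ use Lemma~\ref{lem:sgall}, and the others stop just short of $e'$. All are flexible, and the least value of $d(a,p)^2$ can be made to grow by $1/2$. So capture occurs in bounded time.

If there is one obstacle, join it to the outer boundary by a segment $\Pi$ through the interior of $P$. A team of $k$ pursuers gathers within $1/2$ of $\Pi(0)$, and then either captures or takes distinct parameters $s_j<s^+(e)$ on $\Pi$. Let $s$ be the least of these. If $s^-(e')\ge s+1$, they all move to distinct parameters in $(s+1/2,s^+(e'))$, which can happen only boundedly often. Otherwise they can all reach $I(e')$, and so either capture or all become guards. The segment is a unique shortest path, so the guards are flexible. By~\eqref{eq:guard}, the evader is $k$-captured if it ever touches $\Pi$. The completion of $P\setminus\Pi$ is a flat disc, in which the other $k$ pursuers capture it.
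\end{proof}

The obstacles in Theorem~\ref{thm:lower} can be made large by scaling, so the value $2k+1$ also occurs in this class.

\subsection{Smooth Obstacles in $\R^m$}

Let $X\subset\R^m$, $m\ge2$, be the closure of a bounded connected open set with smooth boundary. We use the following known facts, in which $K$ depends on $X$.
\begin{itemize}
\item[(S1)] $d(x,y)\le|x-y|+K|x-y|^3$~\cite{BLW}, and the velocity of every unit speed shortest path is $K$-Lipschitz~\cite{ABB}.
\item[(S2)] There are $M=2k+m-1$ unit vectors $u_i\in\R^m$, any $m$ of them linearly independent, such that every open hemisphere contains at least $k$ of them. This is Gale's lemma~\cite{Ga}, in the moment curve form of~\cite[Section 3.5]{Ma}.
\item[(S3)] If $X$ is not contractible, it contains a closed geodesic~\cite{Ca}. This is a closed unit speed curve with Lipschitz velocity whose acceleration is almost everywhere zero or an outward normal to $\partial X$.
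\end{itemize}

\begin{theorem}\label{thm:smooth}
Suppose that $c$ pursuers, which may share positions, achieve ordinary capture in $X$ within a bounded number of rounds from every configuration. Then, for all $k\ge1$,
\[ c_k(X)\le2k+c+m-2 . \]
If $X$ is not contractible, then every sufficiently large dilate $X'$ of $X$ has $c_k(X')\ge2k$ for all $k$.
\end{theorem}
\begin{proof}
A hyperplane spanned by $m-1$ of the $u_i$ has exactly $k$ of them on each side. Tilting it gives a unit vector $w$ that has positive inner product with $k+m-1$ of the $u_i$. By compactness there is $\beta\in(0,1)$ such that these products are at least $3\beta$, and such that every unit vector $v$ has $\ip{u_i}{v}\ge3\beta$ for at least $k$ indices.

Fix a small $\rho>0$. Within distance $\rho$ of $\partial X$, let $\nu(e)$ be the inward unit normal at the nearest boundary point. Elsewhere let $\nu(e)=0$. Suppose that a shortest path of length greater than $1/2$ leaves $e$ with velocity $v$. If $\nu(e)\ne0$, then expanding the distance to $\partial X$ along the path and using (S1) gives $0\le\rho+t\ip{\nu(e)}{v}+O(t^2)$. Taking $t=\sqrt\rho$, we may assume that $\ip{\nu(e)}{v}\ge-\beta/2$ always.

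For an orthogonal map $F$, station $i$ of size $s$ is now the point
\[ p=e+s\,(Fu_i+2\nu(e)). \]
For all $s$ below a threshold $s_0$ that is independent of $e$, this point lies in $X\setminus\{e\}$ and has $d(p,e)\le4s$.

Suppose that $\ip{Fu_i}{v}\ge3\beta$ for the path above, so that $\ip{p-e}{v}\ge2\beta s$. Let $x$ be the point of the path at arc length $r=\sqrt s$. By (S1) we have $x-e=rv+O(r^2)$, and so $|x-p|^2\le r^2-4\beta sr+O(s^2)$. Using (S1) again, and reducing $s_0$,
\begin{equation}\label{eq:gain}
d(p,x)\le r-2\beta s+O(s^{3/2})\le r-\beta s .
\end{equation}
Thus $p$ is closer than $e$ to the far end of the path by at least $\beta s$.

We keep $M$ phantoms, one at each station, with a common $F$ and individual sizes. After a short move, each is within $1-\beta s$ of $e'$ and can keep its index and size. After a long move, \eqref{eq:gain} provides $k$ phantoms that are within $1-\beta s$ of $e'$, each for its own $s$. Choose the new $F$ so that $Fw$ is the velocity with which the reversed move leaves $e'$. The other $k+m-1$ phantoms take the stations with $\ip{u_i}{w}\ge3\beta$, and multiply their sizes by $4/\beta$. These moves are legal by~\eqref{eq:gain} applied to the reversed path. The first $k$ phantoms take the remaining stations and multiply their sizes by $\beta/4$.

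For any horizon $T$, small initial sizes keep all sizes below $s_0$ and above a positive bound. Hence there is $\sigma>0$ such that, after each evader move, $k$ phantoms are within $1-\sigma$ of $e'$.

Let $T_0$ bound the time of ordinary capture, and take $T=MT_0+1$. Ignoring collisions for the moment, $M+c-1$ pursuers can occupy all the phantoms in $MT_0$ rounds, since at least $c$ are free for each chase. The real pursuers follow these trajectories approximately. Allowing the error to grow by $\sigma/T$ per round makes them flexible, so they avoid each other and the evader. After the next evader move, $k$ of them can reach it. This proves the upper bound.

For the lower bound, let $g:[0,r]\to X$ be an arc of the closed geodesic in (S3). Let $g+h:[0,r]\to X$ be a different constant speed path with the same ends. The boundary is smooth and $g''$ is a bounded outward normal, so $\ip{g''}{h}\le K'|h|^2$ for a constant $K'$. Integration by parts and the Poincar\'e inequality give
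\[ \int|g'+h'|^2-\int|g'|^2=\int|h'|^2-2\int\ip{g''}{h}\ge\Bigl(1-\frac{2K'r^2}{\pi^2}\Bigr)\int|h'|^2 . \]
So all sufficiently short arcs are unique shortest paths. After dilation, Proposition~\ref{prop:2k} applies.
\end{proof}

A suitable $c$ always exists, since finitely many unit balls cover $X$. Hence $c_k(X')/k\to2$ as $k\to\infty$ for the dilates in the theorem, whatever their dimension or number of obstacles.

\section{Closing Remarks}\label{sec:end}

We have shown that the worst case number of pursuers for $k$-capture in a polygon with obstacles is exactly $2k+1$. In a smooth domain of any dimension, $2k$ plus a constant depending on the domain suffice. In both settings the factor $2$ comes from the two directions of a geodesic, and the complexity of the environment affects only the additive term.

Several questions remain. We do not know how to decide whether a given polygon requires $2k$ or $2k+1$ pursuers, or whether the answer can depend on $k$. Our escorts also come extremely close to the evader, which the model of point players permits. It would be interesting to determine the number needed when the evader destroys every pursuer that waits within a fixed distance of it.

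\end{document}
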